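# Limits of Local Column-wise Actions of Matrix Functions

Claude

*Autonomous unpublished manuscript*

Gleich and Kloster sought algorithms that compute a column of the matrix exponential at a cost governed by the number of its large entries. We determine which functions allow this, for real matrices with 1-norm at most one and at most $d$ nonzeros per column. Let $f$ be a real power series with radius of convergence greater than one. Call $f$ *local* if a deterministic algorithm computes every column of $f(A)$ that is within $\varepsilon$ of a $z$-sparse vector, to 1-norm error $O(\varepsilon)$, by reading $\mathrm{poly}(d,z,\log(1/\varepsilon))$ columns of $A$. On signed matrices, the local functions are exactly the rational ones. On nonnegative matrices, they are exactly those with a nonzero polynomial multiple whose coefficients eventually dominate their tails. Thus $\exp(P)$ is local for stochastic $P$, while $\exp(-P)$ is not. For sparse columns of the exponential of a signed matrix, we find the optimal deterministic and randomized errors, up to constants in the error and logarithmic factors in the number of reads. Both are given by the Padé table.

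## 1 Introduction

Columns of matrix functions serve as similarity scores and diffusion vectors in network analysis. On a large network, the vector

$$x=f(A)e_c$$

often carries nearly all of its 1-norm on a few entries. Gleich and Kloster [5] observed this for the exponential and set the goal of computing $x$ with work proportional to the number of those entries. Their main application is to random-walk matrices, but their convergence theorems cover every real matrix with $\|A\|_1\le1$. They close by proposing extensions to other functions, better approximations than the Taylor polynomial, and an error analysis for their truncated method `expmimv`. Here we find how far these proposals can be taken.

Call a real square matrix *$d$-admissible*, for $d\ge2$, if $\|A\|_1\le1$ and each column has at most $d$ nonzeros. We view $A_{vu}$ as the weight of an edge $u\to v$. An algorithm knows the dimension and the seed $c$, and it computes in exact arithmetic. It learns about $A$ through *reads*, each of which returns one column of its choice. Let $[y]_z$ keep the $z$ entries of $y$ of largest magnitude, and put $\sigma_z(y)=\|y-[y]_z\|_1$. Errors are measured in the 1-norm. Throughout, $f(t)=\sum_j a_jt^j$ has real coefficients and radius of convergence greater than one.

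**Definition 1.** The function $f$ is *local* on a class of matrices if there are positive integers $K,L$ and a deterministic algorithm with the following property. Given $d$, $z\ge1$, $\varepsilon>0$, and a $d$-admissible $A$ in the class with $\sigma_z(f(A)e_c)\le\varepsilon$, it approximates $f(A)e_c$ with error at most $K\varepsilon$, using at most $K\,(dz\log(2+1/\varepsilon))^L$ reads.

The definition allows any polynomial, which strengthens our lower bounds. The algorithms we give for local functions use a number of reads linear in $z$.

### 1.1 Previous work

For $d$-admissible matrices, the method `gexpm` of [5] converges within $(e/\varepsilon)^{2d}$ steps, and a much better bound holds under a power-law degree sequence. Related bounds for seeded PageRank appear in [6], and degree-weighted guarantees go back to [1]. These bounds are not stated in terms of the sparsity of the column at hand. The negative examples in [5, 6], stars and complete bipartite graphs, are hard because the answer is dense. Ours are hard even though the answer is sparse.

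Montanaro and Shao [10] show that estimating one entry of $f(A)$, for sparse Hermitian $A$ of spectral norm at most one, takes a number of classical queries exponential in the polynomial approximation degree of $f$. Their problem carries no promise that the column is sparse. We find that under such a promise the cost is governed by rational approximation.

For linear systems, sparse solutions are known to help. Cohen, Dahmen, and DeVore [3] combine Richardson iteration with coarsening to obtain optimal sparse approximation rates. Weare and Webber [14] bound the error of a randomly sparsified iteration by the tail of the solution to the system with all signs removed. Park and Nakatsukasa [12] recover sparse matrix functions by compressed sensing, using full matrix-vector products.

Our algorithms are assembled from known parts. These are Padé approximation [7], the reduction of exponentials to linear solves (see also [11]), iterative hard thresholding [2] with an enlarged support [8], and von Neumann–Ulam sampling [4]. To our knowledge, the matching lower bounds and the two classifications are new.

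### 1.2 Our contributions

We first show that the goal of [5] is attainable for nonnegative admissible matrices. Their method `expmimv` has error at most $(e-1)\sigma_z(x)$ plus the Taylor truncation error (Theorem 3).

With signs, the goal is unattainable, and we determine what replaces it. For a sparse column of $\exp(A)$, the best error from a given number of reads is set by one entry of the Padé table, up to constants and to logarithmic factors in that number (Theorem 6). For example, fix $d$, let $\varepsilon\to0$, and put $N=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. A general column costs $d^{(1+o(1))N}$ reads in the worst case. A column with only $\log(1/\varepsilon)$ nonzeros costs $d^{(1/2+o(1))N}$, with or without randomization (Corollary 8). So sparsity halves the exponent and does no more.

We then classify the local functions (Theorem 9). On all admissible matrices, $f$ is local exactly when it is rational. On nonnegative admissible matrices, $f$ is local exactly when there is a nonzero polynomial $q$ such that the coefficients of $h=qf$ satisfy

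$$\sum_{i\ge j}|h_i|\le C\,h_j\qquad\text{for some } C>1 \text{ and all large } j. \tag{1}$$

Section 2 gives background and Section 3 gives the algorithms. Section 4 proves the lower bound for the exponential, and Section 5 proves the classification.

## 2 Background

### 2.1 Sparse vectors and polynomials

For a power series $g$, write $\|g\|=\sum_j|g_j|$, so that $\|g(A)\|_1\le\|g\|$ for admissible $A$. Applying a polynomial of degree $k$ to a vector with $z$ nonzeros takes at most $2zd^{k-1}$ reads and produces at most $2zd^k$ nonzeros. We also need to know that truncation nearly preserves the distance to a sparse vector.

**Lemma 2.** If $u$ has at most $z$ nonzeros, then every $y$ satisfies $\|[y]_{4z}-u\|_1\le\frac54\|[y-u]_{5z}\|_1$.

The proof is in the appendix.

### 2.2 Approximating with Padé approximants

For $m\ge n\ge0$, the $[m/n]$ Padé approximant $p/q$ of $e^t$ has $\deg p=m$, and its denominator has coefficients

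$$q_i=\frac{(-1)^i}{i!}\prod_{l=0}^{i-1}\frac{n-l}{m+n-l},\qquad 0\le i\le n.$$

Its remainder has the classical form [7, Chapter 10]

$$R(t):=q(t)e^t-p(t)=\frac{(-1)^nt^{m+n+1}}{(m+n)!}\int_0^1e^{ut}u^n(1-u)^m\,du .$$

Define

$$\eta_{m,n}=\frac{m!\,n!}{(m+n)!\,(m+n+1)!}.$$

Since $m\ge n$, we have $|q_i|\le2^{-i}/i!$. This bound and the expansion of $e^{ut}$ give

$$\|1-q\|\le\sqrt e-1<\tfrac23,\qquad |R_{m+n+1}|=\eta_{m,n},\qquad |R_{m+n+1+j}|\le\eta_{m,n}/j!. \tag{2}$$

In particular, $\|q\|\le\sqrt e$ and $\|R\|\le e\,\eta_{m,n}$. Table 1 compares the degrees of the two kinds of approximation.

*Table 1: Taylor degrees, as listed in [5], and diagonal Padé degrees.*

| $\varepsilon$ | Taylor degree | least $n$ with $\eta_{n,n}\le\varepsilon$ |
|---|---|---|
| $10^{-5}$ | 8 | 3 |
| $10^{-10}$ | 13 | 5 |
| $10^{-15}$ | 17 | 7 |

## 3 Algorithms

### 3.1 Incomplete products for nonnegative matrices

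The method `expmimv` [5] starts from $x^{(0)}=e_c$ and computes

$$x^{(k+1)}=e_c+P[x^{(k)}]_z/(N-k),\qquad k=0,\dots,N-1.$$

It uses at most $Nz$ reads.

**Theorem 3.** Let $P\ge0$ satisfy $\|P\|_1\le1$, and let $x=\exp(P)e_c$. Then

$$\|x-x^{(N)}\|_1\le(e-1)\,\sigma_z(x)+\sum_{j>N}1/j!.$$

*Proof.* Without truncation, the iterates would be

$$y^{(k)}=\sum_{i=0}^k\frac{(N-k)!}{(N-k+i)!}P^ie_c.$$

The $i$th coefficient is at most $1/i!$. Hence $0\le x^{(k)}\le y^{(k)}\le x$ entrywise, and so $\sigma_z(x^{(k)})\le\sigma_z(x)$.

The errors $\delta_k=\|y^{(k)}-x^{(k)}\|_1$ therefore satisfy $\delta_0=0$ and $\delta_{k+1}\le(\delta_k+\sigma_z(x))/(N-k)$. This gives $\delta_N\le\sigma_z(x)\sum_{j=1}^N1/j!$. Finally, $y^{(N)}$ is the degree $N$ Taylor approximation of $x$. ∎

### 3.2 Solving a linear system with a sparse solution

With signs, the partial sums can be dense even when $x$ is sparse. We avoid them by making $x$ the fixed point of an iteration.

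**Lemma 4.** Let $A$ be $d$-admissible, let $r$ be a polynomial with $\|1-r\|\le2/3$, and let $b=r(A)x+\xi$ for some vectors $x$ and $\xi$. Starting from $x^{(0)}=0$, set

$$x^{(k+1)}=\big[\,b+(I-r(A))x^{(k)}\,\big]_{4z}.$$

Each step takes at most $8zd^{\deg r-1}$ reads, and

$$\|x^{(k)}-x\|_1\le(5/6)^k\|x\|_1+14\,\sigma_z(x)+8\,\|[\xi]_{5z}\|_1 .$$

*Proof.* Put $u=[x]_z$ and $\delta_k=\|x^{(k)}-u\|_1$. Before truncation, the new iterate differs from $u$ by

$$\xi+r(A)(x-u)+(I-r(A))(x^{(k)}-u).$$

Lemma 2 then gives

$$\delta_{k+1}\le\tfrac54\left(\|[\xi]_{5z}\|_1+\tfrac53\sigma_z(x)+\tfrac23\delta_k\right).$$

Summing the geometric series yields $\delta_k\le(5/6)^k\|x\|_1+7.5\|[\xi]_{5z}\|_1+12.5\,\sigma_z(x)$. Adding $\|x-u\|_1=\sigma_z(x)$ proves the bound. ∎

### 3.3 Approximating the exponential via the Padé system

The column $x=\exp(A)e_c$ solves

$$q(A)x=p(A)e_c+R(A)e_c.$$

Our method, `expmpade`, applies Lemma 4 to this system. The deterministic version drops the last term, and the randomized version estimates it by sampling.

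**Theorem 5.** Let $A$ be $d$-admissible and $x=\exp(A)e_c$. Let $m\ge n\ge1$ and $z,W\ge1$ be integers, and put $\eta=\eta_{m,n}$.

(a) The deterministic method uses $O(d^{m-1}+zd^{n-1}\log(1/\eta))$ reads and has error at most $14\sigma_z(x)+23\eta$.

(b) The randomized method uses $O(d^{m-1}+(zd^{n-1}+W)\log(W/\eta))$ reads and has expected error at most $14\sigma_z(x)+66\,\eta\sqrt{z/W}$.

The implied constants are absolute.

*Proof.* By (2), Lemma 4 applies with $r=q$. Also $\|x\|_1\le e$.

For (a), take $b=p(A)e_c$, so that $\|\xi\|_1\le e\eta$. Iterate until $(5/6)^ke\le\eta$, and note that $8e+1<23$.

For (b), let $J=\lceil\log_2W\rceil$, and let $\tilde R$ be $R$ truncated at degree $m+n+1+J$. By (2),

$$\|R-\tilde R\|\le\eta\sum_{j>J}2^{1-j}\le2\eta/W.$$

To draw one sample, choose a length $l$ with probability $|\tilde R_l|/\|\tilde R\|$ and walk $l$ steps from $c$. The walk moves from $u$ to $v$ with probability $|A_{vu}|$ and dies with the remaining probability. If it dies, the sample is zero. If it ends at $v$, the sample is $\|\tilde R\|e_v$ times the signs of $\tilde R_l$ and of the edges used.

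A sample has mean $\tilde R(A)e_c$ and Euclidean norm at most $e\eta$. It takes $O(\log(W/\eta))$ reads, because $1/\eta\ge2^{m+n}$. Let $b$ be $p(A)e_c$ plus the average of $W$ independent samples. That average has expected Euclidean error at most $e\eta/\sqrt W$. By Cauchy–Schwarz,

$$\mathbb E\,\|[\xi]_{5z}\|_1\le e\eta\sqrt{5z/W}+2\eta/W .$$

Iterate until $(5/6)^ke\le\eta/\sqrt W$, and note that $8(e\sqrt5+2)+1<66$. ∎

## 4 Analysis

We now show that `expmpade` is essentially optimal. The number of reads determines the degree of the numerator, and the number of reads per large entry determines the degree of the denominator.

**Theorem 6.** Let $d\ge2$ and $1\le z\le Q$ be integers, and put

$$m=\lceil\log_d(6Q)\rceil,\qquad n=\lceil\log_d(6Q/z)\rceil,\qquad\eta=\eta_{m,n}.$$

Consider the $d$-admissible matrices $A$ for which $\exp(A)e_c$ has at most $3z+m+2$ nonzeros.

(a) With at most $Q$ reads, every deterministic algorithm has error at least $\eta/4$ on one of these matrices, and every randomized algorithm has expected error at least $\frac1{10}\eta\sqrt{z/Q}$ on one of them. Both bounds hold even if $-A$ is column-stochastic.

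(b) With $O(Q\log^3(2Q))$ reads, `expmpade` attains error at most $23\eta$ deterministically, and expected error at most $66\,\eta\sqrt{z/Q}$ with randomization, on all of these matrices.

### 4.1 Hiding a tree with the Padé denominator

We build a column-stochastic $P$ and take $A=-P$. The walk from $c$ waits for a random time, spreads through a tree, and then gathers on a few nodes. We choose the waiting time so that the large levels of the tree cancel out of the answer.

Put $\ell=\lceil2Q/z\rceil$ and $M=z\ell$. Then $2Q\le M\le3Q$, so $M\le d^m/2$ and $M\le zd^n/2$. The graph has three parts.

*The tree.* For $1\le j\le m$, cut $\{1,\dots,M\}$ into consecutive blocks of length $d^{m-j}$, the last one possibly shorter. These blocks are the nodes of level $j$, so level $m$ consists of $M$ leaves. A node $v$ of level $j<m$ points to each block $v'\subseteq v$ of level $j+1$, with weight $|v'|/|v|$. Level 1 has at most $\lceil d/2\rceil\le d-1$ nodes.

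*The delay.* Let $q$ be the $[m/n]$ Padé denominator. For $0\le i\le n$, put

$$\mu_i=|q_{n-i}|/\|q\|,\qquad \tau_i=\mu_i+\dots+\mu_n.$$

Add nodes $c=u_0,u_1,\dots,u_n$. Node $u_i$ points to each $v$ of level 1 with weight $(\mu_i/\tau_i)|v|/M$. If $i<n$, it also points to $u_{i+1}$ with weight $\tau_{i+1}/\tau_i$.

*The collectors.* Divide the leaves into $z$ groups of size $\ell$, and give each group two collector nodes. Each leaf holds a bit that selects one collector of its group, and it points there with weight 1. Every collector points to a common sink, which has a loop.

For every choice of bits, $P$ is column-stochastic and $d$-admissible. A bit affects only the column of its own leaf.

**Lemma 7.** The vector $x=\exp(-P)e_c$ has at most $3z+m+2$ nonzeros. A collector selected by $k$ leaves has entry $wk/M$, where $w$ does not depend on the bits and $|w|\ge\eta/\sqrt e$.

*Proof.* The walk is at a node $v$ of level $j$ at time $i+j$ with probability $\mu_i|v|/M$. Since $q_{n-i}$ has sign $(-1)^{n-i}$, we get $x_v=w_j|v|/M$, where

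$$w_j=\sum_{i=0}^n\mu_i\frac{(-1)^{i+j}}{(i+j)!}=\frac{(-1)^{n+j}}{\|q\|}\sum_{i=0}^n\frac{q_{n-i}}{(i+j)!}.$$

The last sum is the coefficient of $t^{n+j}$ in $q(t)e^t=p(t)+R(t)$. It vanishes for $m-n<j\le m$, so $x$ is zero on the last $n$ levels.

The collectors lie one step past the leaves. Their entries thus have the stated form with $w=w_{m+1}$, and (2) gives $|w|=\eta/\|q\|\ge\eta/\sqrt e$.

The first $m-n$ levels contain at most

$$\sum_{j=1}^{m-n}\left(1+M/d^{m-j}\right)\le m-n+2M/d^n\le m-n+z$$

nodes. The delay, the collectors, and the sink add $(n+1)+2z+1$ more. ∎

### 4.2 The lower bound

**Proof of Theorem 6.** An algorithm with $Q$ reads leaves at least $M/2$ bits unread. For a deterministic algorithm, fix one run, and complete its unread bits once with all zeros and once with all ones. The output is the same on both matrices. By Lemma 7, the two true columns are at distance at least $|w|$. One of the errors is therefore at least $|w|/2\ge\eta/4$.

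For a randomized algorithm, choose the bits independently and uniformly. Condition on the algorithm's coins and on everything it reads. The unread bits remain independent and uniform.

Suppose a group has $k$ unread bits. Each of its two collector entries is then a known number plus or minus $wS/(2M)$, where $S$ is a sum of $k$ independent signs. By symmetry and Hölder's inequality, every real $\beta$ satisfies

$$\mathbb E|S-\beta|\ge\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{k/3}\ge\frac{k}{\sqrt{3\ell}}$$

when $k\ge1$. The values of $k$ sum to at least $M/2$, and $\ell\le3Q/z$. So the expected error is at least

$$\frac{|w|}{2\sqrt{3\ell}}\ge\frac{\eta}{6\sqrt e}\sqrt{z/Q}\ge\frac{\eta}{10}\sqrt{z/Q}.$$

Some fixed choice of bits does at least as badly as this average, which proves (a).

For (b), apply Theorem 5 with sparsity $(m+5)z\ge3z+m+2$ and with $W=(m+5)Q$. The tail term vanishes. The bound on the reads follows from $d^{m-1}<6Q$, $zd^{n-1}<6Q$, $m=O(\log(2Q))$, and $\log(W/\eta)=O(\log^2(2Q))$. ∎

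**Corollary 8.** Fix $d\ge2$, let $\varepsilon\to0$, and put $N=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Over $d$-admissible matrices, the worst-case number of reads needed to compute $\exp(A)e_c$ to error $\varepsilon$ is $d^{(1+o(1))N}$. If the column is promised to have at most $\log(1/\varepsilon)$ nonzeros, it is $d^{(1/2+o(1))N}$. Both statements also hold for randomized algorithms with expected error $\varepsilon$.

*Proof.* Stirling's formula gives $\log(1/\eta_{m,m})=(2+o(1))m\log m$. Fix a small $\delta>0$.

Theorem 5(a), with $m=n=\lceil(1/2+\delta)N\rceil$, gives the upper bound under the promise. For the lower bound, take $z=1$ and $Q=\lfloor d^{(1/2-\delta)N}\rfloor$ in Theorem 6(a). For small $\varepsilon$, the columns have at most $m+5\le\log(1/\varepsilon)$ nonzeros, and the expected error is at least $\varepsilon^{1-2\delta+o(1)}>\varepsilon$.

Without the promise, a Taylor polynomial of degree $(1+o(1))N$ gives the upper bound. For the lower bound, use the construction with $z=1$, $n=0$, and $Q=\lfloor d^{(1-\delta)N}\rfloor$. Only the count of nonzeros used the inequality $M\le zd^n/2$, so the error bound still holds, now with $\eta=1/(m+1)!$. The expected error is at least $\varepsilon^{1-\delta+o(1)}>\varepsilon$. ∎

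## 5 Functions Beyond the Exponential

We state the classification first and then prove it through four lemmas. In this section, constants may depend on $f$.

**Theorem 9.** Let $f$ be a real power series with radius of convergence greater than one.

(a) $f$ is local on all admissible matrices if and only if $f$ is rational. The "only if" part holds even on symmetric matrices, and even for randomized algorithms that succeed with probability $1/2$.

(b) $f$ is local on nonnegative admissible matrices if and only if $h=qf$ satisfies (1) for some nonzero real polynomial $q$. The "only if" part holds even on the random-walk matrices of unweighted directed graphs.

In both cases, a local $f$ has an algorithm that uses $O(zd^L\log(2+1/\varepsilon))$ reads, for some $L$ depending only on $f$.

Condition (1) holds with $q=1$ for $e^{\alpha t}$ when $\alpha>0$, and for $-\log(1-\alpha t)$ when $0<\alpha<1$. It holds with $q=1+t$ for $\cosh t$ and $\sinh t$. It also holds for every rational $f$, since we can make $h$ a polynomial.

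It fails for $e^{-t}$, $\cos t$, and $\sin t$. For these functions, $qf$ is entire, is not a polynomial, and grows at most polynomially on $[0,\infty)$, so its coefficients cannot be eventually nonnegative. Nonnegative coefficients alone are not enough either. For $f=\sum_k(t/2)^{k^2}$, every $qf$ has infinitely many zero coefficients and infinitely many nonzero ones, which rules out (1).

### 5.1 Sufficiency

**Lemma 10.** Rational functions are local on all admissible matrices. Functions with a nonzero polynomial multiple satisfying (1) are local on nonnegative admissible matrices. Both bounds on the reads have the form stated in Theorem 9.

*Proof.* Suppose a real polynomial $\bar q$ has no zero in the closed unit disc. Then $1/\bar q$ has absolutely summable coefficients, so some truncation $s$ of its series satisfies $\|1-s\bar q\|\le2/3$. Put $g=\bar qf$ and $x=f(A)e_c$.

If we can find $\hat y$ within $O(\varepsilon)$ of $g(A)e_c$, we apply Lemma 4 with $r=s\bar q$ and $b=s(A)\hat y$. This recovers $x$ to error $O(\varepsilon)$ in $O(\log(2+1/\varepsilon))$ steps. When $f$ is rational, take $\bar q$ to be its reduced denominator. Then $g$ is a polynomial, and we compute $\hat y=g(A)e_c$ exactly.

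Now let $A\ge0$, and suppose that $h=qf$ satisfies (1) for $j\ge j_0$.

*Removing the zeros of $q$ in the disc.* Put $\rho=1-1/C$. By (1), each tail of $h$ past $j_0$ is at most $\rho$ times the preceding tail. Hence $g=h$ satisfies

$$|g_{j+k}|\le C_g\,\rho^kh_j\qquad(j\ge j_0,\ k\ge0) \tag{3}$$

for a constant $C_g$. Suppose $g=(t-\zeta)\tilde g$, where $|\zeta|\le1$ and the coefficients of $\tilde g$ tend to zero. Then $\tilde g_i=\sum_{l\ge0}\zeta^lg_{i+1+l}$, so $\tilde g$ inherits (3) with another constant.

Every polynomial multiple of $f$ has coefficients tending to zero. We can therefore divide out the zeros of $q$ in the closed unit disc one at a time. This leaves a real polynomial $\bar q$ with no such zeros, and $g=\bar qf$ satisfies

$$\sum_{i\ge j}|g_i|\le C'h_j\qquad(j\ge j_0). \tag{4}$$

*The powers are localized.* Let $S$ be the union of the supports of $q(A)[x]_z$ and of $A^je_c$ for $j<j_0$. Then $|S|\le Z:=2zd^{\deg q}+d^{j_0}$. Let $\lambda_j$ be the mass of $A^je_c$ outside $S$, so that $\lambda_j=0$ for $j<j_0$.

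Outside $S$, the vector $h(A)e_c=q(A)x$ agrees with $q(A)(x-[x]_z)$. It also agrees there with $\sum_{j\ge j_0}h_jA^je_c$, whose terms are nonnegative. Consequently,

$$\sum_{j\ge j_0}h_j\lambda_j\le\|q\|\,\varepsilon. \tag{5}$$

*The algorithm.* Compute $v_0=e_c$ and $v_{j+1}=A[v_j]_Z$. This does not require knowing $S$. Since $0\le v_j\le A^je_c$, we have $\sigma_Z(v_j)\le\lambda_j$, and hence $\|A^ie_c-v_i\|_1\le\sum_{j<i}\lambda_j$.

Choose $N=O(\log(2+1/\varepsilon))$ with $\sum_{i>N}|g_i|\le\varepsilon$, and set $\hat y=\sum_{i\le N}g_iv_i$. By (4) and (5),

$$\|g(A)e_c-\hat y\|_1\le\varepsilon+\sum_{j\ge j_0}\lambda_j\sum_{i>j}|g_i|\le(1+C'\|q\|)\,\varepsilon .$$

Forming $\hat y$ takes at most $NZ$ reads, and $\hat y$ has at most $1+NZd$ nonzeros. The degrees of $s$ and $r$ depend only on $f$, so the total number of reads is as claimed. ∎

### 5.2 Necessity for nonnegative matrices

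Regard $a=(a_0,a_1,\dots)$ as an element of $\ell^1$, and let $B$ be the shift $(Bw)_j=w_{j+1}$. Delaying a walk by $i$ steps replaces $a$ with $B^ia$. Let $\mathcal C_f$ be the closed convex cone generated by the $B^ia$ with $i\ge2$. Our next lemma says that if $f$ is local, no mixture of delays can hide a deep tree.

**Lemma 11.** Suppose $f$ is local, with constants $K$ and $L$, on the random-walk matrices of unweighted directed graphs. Put $m=L+1$. Then

$$\|w\|_1\le(2K+1)\sum_{j=0}^m|w_j|\qquad\text{for all }w\in\mathcal C_f .$$

*Proof.* By scaling and continuity, it suffices to treat $w=\frac1D\sum_{k=1}^DB^{i_k}a$, where the integers $i_k\ge2$ may repeat.

Fix $J\ge1$ and take $d\ge\max(D,2)$. Join $c$ to the root of a complete $d$-ary out-tree of depth $m$ by internally disjoint directed paths of lengths $i_1,\dots,i_D$. Add two terminal directed paths with $J$ nodes each, both leading to a sink with a loop. Give each leaf one edge, to the first node of one of the terminal paths.

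In $x=f(P)e_c$, every node at depth $j$ of the tree has entry $w_j/d^j$. If a fraction $\theta$ of the leaves select a terminal path, then its $k$th node has entry $\theta w_{m+k}$.

Let $z$ be the number of nodes outside the tree, and fix any $\varepsilon>\sum_{j\le m}|w_j|$. Then $\sigma_z(x)\le\varepsilon$ for every selection. Neither $z$ nor $\varepsilon$ depends on $d$, so for large $d$ the algorithm reads at most half of the $d^m$ leaves.

Fix one run. Send all its unread leaves to the first terminal path, and then send them all to the second. The two true columns differ by at least $\sum_{k=1}^J|w_{m+k}|$, yet both lie within $K\varepsilon$ of the same output. Thus $\sum_{k=1}^J|w_{m+k}|\le2K\varepsilon$. Let $\varepsilon$ decrease to $\sum_{j\le m}|w_j|$, and then let $J\to\infty$. ∎

A separation argument turns this inequality into a polynomial.

**Lemma 12.** Let $\mathcal C\subseteq\ell^1$ be a closed convex cone with $B\mathcal C\subseteq\mathcal C$. Suppose that $\|w\|_1\le K_1\sum_{j=0}^m|w_j|$ on $\mathcal C$, for some $K_1\ge1$. Then there are a nonzero real polynomial $\phi$ and a constant $C>1$ such that

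$$\|\phi(B)w\|_1\le C\,(\phi(B)w)_0\qquad\text{for all }w\in\mathcal C.$$

The proof is in the appendix. One factor of $\phi$ annihilates the lines contained in $\mathcal C$, and the other is a functional that is positive on what remains.

### 5.3 Necessity for symmetric matrices

We use Kronecker's criterion [13, Chapter I]: a power series $\sum_jc_jt^j$ is rational if and only if $\det(c_{i+j})_{i,j=0}^m=0$ for all large $m$.

**Lemma 13.** Suppose $f$ is not rational. Then for no $K$ and $L$ does a randomized algorithm meet the requirements of Definition 1 on symmetric matrices with success probability $1/2$.

*Proof.* Fix $K$ and $L$. By Kronecker's criterion, there is an $m>L$ for which $(a_{i+j+2})_{i,j=0}^m$ is invertible. We keep $m$ fixed and let $d\to\infty$.

*The tree.* Take an undirected path $u_m,\dots,u_0$, and make $u_0$ the root of a complete $(d-2)$-ary tree of depth $m$. Add an isolated node $c$ and $M=(d-2)^m$ isolated spare nodes. Let $T$ be $\theta$ times the adjacency matrix, where $\theta=d^{-(2m+2)}$.

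Put $f_1=\sum_ka_{k+1}t^k$ and $f_2=\sum_ka_{k+2}t^k$. Let $v_j$ be any node at depth $j$; by symmetry, the choice will not matter. For $0\le i\le m$, define

$$H_{j,i}=\theta^{-(i+j)}f_1(T)_{v_j,u_i}\quad(1\le j\le m),\qquad H_{m+1,i}=\theta^{-(i+m)}f_2(T)_{v_m,u_i}.$$

From $u_i$ to $v_j$ there is one walk of length $i+j$ and none shorter. There are at most $d^k$ walks of each length $k>i+j$, and $\theta^{k-i-j}d^k\le1/d$. Hence $|H_{j,i}-a_{i+j+1}|\le\|f\|/d$ for all $1\le j\le m+1$, and $H$ converges to the invertible Hankel matrix above.

For large $d$, the system $H\nu=e_{m+1}$ therefore has a solution with $\|\nu\|_1\le C_0$, where $C_0\ge1$ is independent of $d$. Set

$$\mu=C_0^{-1}\sum_{i=0}^m\theta^{m-i}\nu_ie_{u_i},\qquad\tau=\theta^{2m}/C_0,\qquad\gamma=\tau/d .$$

Then $\|\mu\|_1\le1$, the vector $f_1(T)\mu$ vanishes at depths $1,\dots,m$, and $f_2(T)\mu$ equals $\tau$ at every leaf.

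*The hidden edge.* Choose a leaf $v$ and a spare node $y$ independently and uniformly. Define

$$E=\mu e_c^T+e_c\mu^T+e_ve_y^T+e_ye_v^T,\qquad A=T+\gamma E.$$

Since $\|T\|_1\le1/2$, $\|E\|_1\le1$, and $\gamma\le1/2$, the matrix $A$ is symmetric and $d$-admissible for large $d$.

Expand each $A^ke_c$ in powers of $\gamma$. Using $Te_c=Te_y=0$ and $Ee_c=\mu$, we obtain

$$f(A)e_c=a_0e_c+\gamma f_1(T)\mu+\gamma^2\big((\mu^Tf_2(T)\mu)\,e_c+\tau e_y\big)+\xi .$$

Here $\xi$ collects the terms with at least three factors $E$, so

$$\|\xi\|_1\le\sum_k|a_k|\sum_{l\ge3}\binom kl\gamma^l2^{-(k-l)}\le8\gamma^3\|f\|=:\varepsilon .$$

The other terms are supported on $c,y,u_0,\dots,u_m$. The promise of Definition 1 thus holds with $z=m+3$.

The entry at $y$ is at least $\gamma^2\tau-\varepsilon=(d/(8\|f\|)-1)\varepsilon$, and the other spare entries are zero. For large $d$, an output with error at most $K\varepsilon$ must therefore have its unique largest spare entry at $y$.

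*Finding the edge.* Since $\log(1/\varepsilon)=O(\log d)$, the algorithm has $Q=O((d\log d)^L)=o(M)$ reads. Fix its coins, and run it for up to $Q$ reads on the matrix with the edge $vy$ removed. That run does not depend on $v$ or $y$, so it reads one of them with probability at most $2Q/M$. If it reads neither, it coincides with the run on $A$. Its output singles out at most one spare node, which equals $y$ with probability at most $1/M$. The success probability is at most $(2Q+1)/M$, which tends to zero. ∎

**Proof of Theorem 9.** Lemma 10 gives both "if" statements and the bound on the reads. Lemma 13 completes (a).

For (b), suppose $f$ is local on the random-walk matrices of unweighted directed graphs. The cone $\mathcal C_f$ is invariant under $B$, so Lemmas 11 and 12 provide a polynomial $\phi$, say of degree $k$. Put $q(t)=t^k\phi(1/t)$ and $h=qf$. Then

$$h_{j+k}=\sum_{l=0}^k\phi_la_{j+l}=(\phi(B)a)_j\qquad(j\ge0).$$

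Taking $w=B^ia$ in Lemma 12 gives $\sum_{j\ge i+k}|h_j|\le Ch_{i+k}$ for every $i\ge2$. This is (1). ∎

## 6 Conclusions & Future Work

For the exponential of a nonnegative admissible matrix, the simplest method of Gleich and Kloster already reads a number of columns proportional to the size of the answer, up to the Taylor degree. Definition 1 asks for much less, and still no algorithm meets it for the exponential on the signed class that their convergence theorems cover. On that class, the Padé table gives the optimal error for sparse columns, and only rational functions are local. On nonnegative matrices, condition (1) marks the boundary.

**Randomization.** Theorem 9(b) concerns deterministic algorithms. Theorem 6 shows that randomization does not make $e^{-t}$ local on stochastic matrices, but it may help other functions that fail (1).

**Restricted graphs.** The hard stochastic matrices come from directed graphs, and the hard symmetric matrices are weighted and signed. We have not classified the local functions for random walks on undirected graphs or under a power-law degree sequence.

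**Exact costs.** It would be interesting to know whether rational approximation gives the exact cost for other non-local functions, as it does for the exponential.

## A Appendix – Proofs

**Proof of Lemma 2.** Let $S$ and $T$ be the supports of $u$ and $[y]_{4z}$. A subscript denotes restriction to a set. We have

$$[y]_{4z}-u=(y-u)_{S\cup T}-y_{S\setminus T}.$$

If $|T|<4z$, then $y$ vanishes outside $T$ and the last term is zero. Otherwise, put $k=|S\setminus T|\le z$. Then $|T\setminus S|\ge3z+k\ge4k$. Every entry of $y$ on $T$ is at least as large in magnitude as every entry off $T$, so

$$\|y_{S\setminus T}\|_1\le\tfrac14\|y_{T\setminus S}\|_1=\tfrac14\|(y-u)_{T\setminus S}\|_1 .$$

The lemma follows because $|S\cup T|\le5z$. ∎

**Proof of Lemma 12.** The last step below is the standard separation argument for locally compact cones [9]. We include it because we need a functional with finite support.

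*Compactness.* The hypothesis gives $\|B^{m+1}w\|_1\le(1-1/K_1)\|w\|_1$ on $\mathcal C$. Since $\mathcal C$ is invariant under $B$, this can be iterated. The unit vectors of $\mathcal C$ thus have uniformly small tails. They also form a closed set, so they form a compact subset of $\ell^1$.

*Removing the lines.* The subspace $V=\mathcal C\cap(-\mathcal C)$ is invariant under $B$. Its elements are determined by their first $m+1$ entries, so it has finite dimension $k$. Let $\chi$ be the monic characteristic polynomial of $B$ on $V$, with $\chi=1$ if $k=0$.

By Cayley–Hamilton, $V\subseteq\ker\chi(B)$. A sequence in $\ker\chi(B)$ satisfies a recurrence of order $k$, so it is determined by its first $k$ entries. Comparing dimensions shows that $V=\ker\chi(B)$, and that $V$ contains a sequence with any prescribed first $k$ entries.

Put $\mathcal D=\chi(B)\mathcal C$. If $\mathcal D=\{0\}$, take $\phi=\chi$. Otherwise we use two properties of the convex cone $\mathcal D$.

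First, $\mathcal D$ contains no line. Indeed, suppose $w,w'\in\mathcal C$ and $\chi(B)(w+w')=0$. Then $w+w'\in V$, so $-w=w'-(w+w')\in\mathcal C$. Hence $w\in V$ and $\chi(B)w=0$.

Second, the unit vectors of $\mathcal D$ form a compact set. Let $\Sigma$ be the compact set of unit vectors in $\mathcal C$ whose first $k$ entries vanish. The map $\chi(B)$ has no zero on $\Sigma$. Subtracting an element of $V$ from any $w\in\mathcal C$ clears its first $k$ entries, keeps it in $\mathcal C$, and preserves $\chi(B)w$. The unit vectors of $\mathcal D$ are therefore the image of $\Sigma$ under the continuous map $w\mapsto\chi(B)w/\|\chi(B)w\|_1$.

*Separation.* By compactness, there is an $M$ such that $\sum_{j\ge M}|y_j|\le\frac12\|y\|_1$ for all $y\in\mathcal D$. A convex combination of unit vectors of $\mathcal D$ lies in $\mathcal D$, and it is nonzero because $\mathcal D$ contains no line. Its first $M$ entries are therefore not all zero.

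Consequently, the projections of these unit vectors onto the first $M$ coordinates have a compact convex hull in $\mathbb R^M$ that misses the origin. Separating this hull from the origin and rescaling, we obtain a nonzero polynomial $\beta(t)=\sum_{j<M}\beta_jt^j$ with

$$(\beta(B)y)_0=\sum_{j<M}\beta_jy_j\ge\|y\|_1\qquad\text{for all }y\in\mathcal D .$$

Take $\phi=\beta\chi$. For $w\in\mathcal C$ and $y=\chi(B)w$,

$$\|\phi(B)w\|_1\le\|\beta\|\,\|y\|_1\le\|\beta\|\,(\phi(B)w)_0 .$$

The lemma holds with $C=1+\|\beta\|$. ∎
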